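# MULTI-STEP SHRINKAGE ALGORITHMS FOR LINEAR INVERSE PROBLEMS WITH UNMATCHED ADJOINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The two-step iterative shrinkage/thresholding algorithm (2IST) of Bioucas-Dias and Figueiredo places a denoising function inside a fast solver for symmetric linear systems. We ask how much of the speed of linear solvers can survive such an insertion when the system is not symmetric, as happens when an approximate back-projector replaces the adjoint. Suppose that the numerical range of the system matrix lies in a compact convex set $\Omega$, symmetric about the real axis, and that the denoiser can be evaluated exactly at any strength.

If $\Omega$ lies in the open right half-plane, we give an explicit algorithm whose relative error after $N$ iterations is at most $2\rho^N/(1-\rho^{N+1})$ for every convex regularizer, where $\rho$ is the conformal convergence factor of $\Omega$. In high dimension, no deterministic method with the same access to the operator can guarantee less than $\rho^N$, even without a regularizer. A second algorithm attains every rate above $\rho$ without knowing $\Omega$. If $\Omega$ lies in the closed right half-plane and contains the origin, we determine the optimal residual for solvable problems up to absolute constants. For a sector of half-angle $\theta$, it has order $N^{-2+2\theta/\pi}$.

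## 1. INTRODUCTION

### 1.1. Problem Formulation

An image $x\in\mathbb R^m$, observed through a linear operator $K$, is commonly estimated by minimizing

$$f(x)=\tfrac12\|y-Kx\|^2+\lambda\Phi(x),$$

where $\Phi$ is convex, lower semi-continuous and proper, and $\lambda>0$. Iterative shrinkage/thresholding (IST) algorithms use the data only through the back-projected residual $K^T(y-Kx)$. In tomography and elsewhere, $K^T$ is often replaced by a cheaper or differently discretized operator $B$ [8, 21]. With $A=BK$ and $b=By$, the fixed points of IST are then the solutions of

$$b-A\hat x\in\lambda\,\partial\Phi(\hat x).\tag{1}$$

For $B=K^T$, these are the minimizers of $f$. In general $A$ is not symmetric, and (1) need not be a minimization problem.

We refer to one evaluation of $x\mapsto b-Ax$ as a *call*. Products with $A^T$ are not available. For $\Phi=0$, polynomial approximation in the complex plane governs the number of calls needed to solve (1). Our question is whether a non-quadratic regularizer increases this number.

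### 1.2. Previous Work and Contributions

The 2IST algorithm [6] was modeled on a two-step method for symmetric linear systems. For non-symmetric systems, two steps suit ellipses [16], while general sets lead to Faber polynomials [10]. Beckermann [4] proved that the Faber polynomials of a convex set containing the numerical range of $A$ satisfy $\|F_t(A)\|\le2$. Conformal methods have also been applied to unconstrained games [2, 18]. These results do not provide global bounds in the presence of a non-smooth regularizer. Convergence of IST with an unmatched adjoint is studied in [8].

We show that, when $A$ is described by its numerical range, convex regularization changes the optimal worst-case error by at most an absolute constant factor.

- For well-posed problems, Theorem 1 extends Beckermann's bound, with the same constant, to every convex regularizer.
- Theorem 2 attains the same exponential rate without knowing the numerical range.
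- Theorem 3 treats the ill-posed case, with error measured by the residual.
- Theorem 4 gives the matching lower bounds for deterministic methods in high dimension.

The positivity property behind the proofs is that of [4, 9]. Coupling a positive linear system to a monotone nonlinearity is the passivity argument of control theory (see [14] for its use in optimization). The new ingredient is a rule for inserting the denoiser that makes these two ideas fit together.

Section 2 collects facts about denoising functions and conformal maps, and Section 3 reviews earlier algorithms. The new algorithms are in Section 4, the lower bounds in Section 5, and examples in Section 6.

## 2. REGULARIZERS AND OPERATORS

### 2.1. Denoising Functions and Solutions

Let $M=\lambda\partial\Phi$. For $\gamma>0$, the denoising function of strength $\gamma\lambda$, written $\Psi_{\gamma\lambda}$ in [6], is

$$J_\gamma(u)=\arg\min_x\left\{\tfrac12\|x-u\|^2+\gamma\lambda\Phi(x)\right\}=(I+\gamma M)^{-1}u.$$

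It is nonexpansive [3]. We assume that it can be evaluated exactly for every $\gamma$.

We say that $(x,s)$ is a *pair* if $s\in M(x)$. Its *residual* is $r=Ax-b+s$. Denoising produces the pair $x=J_\gamma(u)$, $s=(u-x)/\gamma$. Any two pairs satisfy

$$\langle x-x',s-s'\rangle\ge0.\tag{2}$$

If $A+A^T\succeq2\xi I$ with $\xi>0$, then (1) has exactly one solution [3], and (2) gives $\|x-\hat x\|\le\|r\|/\xi$.

We use no other property of $M$. Our upper bounds therefore hold for every maximal monotone operator.

### 2.2. Numerical Ranges and Conformal Maps

For a subspace $S\subset\mathbb R^m$, let

$$W_S(A)=\{v^*Av:\ v\in S+iS,\ \|v\|=1\}.$$

The numerical range is $W(A)=W_{\mathbb R^m}(A)$. These sets are compact, convex and symmetric about the real axis, and $W(A)$ contains the eigenvalues of $A$.

A set $\Omega\subset\mathbb C$ is *admissible* if it is compact, convex, symmetric about the real axis, has more than one point, and satisfies $\xi:=\min_{z\in\Omega}\operatorname{Re}z\ge0$. There is then a unique conformal map of $\{|w|>1\}$ onto $\mathbb C\setminus\Omega$ of the form

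$$\psi(w)=-cw+\sum_{j\ge0}c_jw^{-j},\qquad c>0.$$

Its coefficients are real, and it maps $(1,\infty)$ decreasingly onto $(-\infty,\xi)$.

- If $\xi>0$, the *convergence factor* $\rho\in(0,1)$ is defined by $\psi(1/\rho)=0$.
- If $\xi=0$, we use instead the increasing function $\sigma(\tau)=-\psi(e^\tau)>0$, for $\tau>0$.

The Faber polynomials $F_t$, of degree $t$, are defined by

$$\frac{w\psi'(w)}{\psi(w)-z}=\sum_{t\ge0}F_t(z)w^{-t}.\tag{3}$$

For $t\ge1$, the function $F_t(\psi(w))-w^t$ vanishes at infinity. Kövari and Pommerenke [11] proved that, for convex $\Omega$, its modulus is at most $1$ on $|w|>1$. By the Schwarz lemma,

$$|F_t(\psi(w))-w^t|\le1/|w|.\tag{4}$$

For $\xi>0$, define two real sequences by the expansions at infinity

$$a(w)=\frac{w\psi'(w)}{\psi(w)}=\sum_{t\ge0}a_tw^{-t},\qquad d(w)=-\frac1{\psi(w)}=\sum_{t\ge0}d_tw^{-t}.$$

Thus $a_0=1$ and $d_0=0$. Comparing coefficients in $\psi a=w\psi'$ and $w\psi'd=-a$ gives

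$$c\,a_{t+1}=tc_t+\sum_{j=0}^tc_ja_{t-j},\qquad c\,d_{t+1}=a_t-\sum_{j=0}^tjc_jd_{t-j}.\tag{5}$$

**Lemma 1** *Let $\Omega$ be admissible.*

*(i) For $z\in\Omega$ and $|w|>1$, $\ \operatorname{Re}\dfrac{\psi(w)-z}{w\psi'(w)}\ge0$.*

*(ii) If $\xi>0$ and $t\ge1$, then $a_t\ge\rho^{-t}-\rho>0$ and $\gamma_t:=d_t/a_t>0$.*

*(iii) If $\xi=0$, then $\sigma(\tau)/\sinh^2(\tau/2)$ is nonincreasing and is at least $4c$.*

*Proof.* (i) By convexity, dilation about $z$ by a factor $\kappa\ge1$ maps $\mathbb C\setminus\Omega$ into itself. Hence $\chi_\kappa=\psi^{-1}(z+\kappa(\psi-z))$ maps $\{|w|>1\}$ into itself and fixes infinity. The Schwarz lemma gives $|\chi_\kappa(w)|\ge|w|$, with equality at $\kappa=1$. Differentiating $\log|\chi_\kappa(w)|$ at $\kappa=1$ gives the claim.

(ii) Since $a_t=F_t(0)$, the first claim is (4) at $w=1/\rho$. By (4), the zeros $z_1,\dots,z_t$ of $F_t$ lie in $\Omega$, so they have positive real parts. Differentiating (3) in $z$ at $0$ gives $F_t'(0)=-td_t$. Therefore $\gamma_t=t^{-1}\sum_i1/z_i>0$.

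(iii) Here $0\in\Omega$. By (i), $w\psi'/\psi$ has nonnegative real part, and it equals $1$ at infinity. Harnack's inequality at $w=e^\tau$ gives

$$\frac{\sigma'(\tau)}{\sigma(\tau)}\le\frac{e^\tau+1}{e^\tau-1}=\frac{d}{d\tau}\log\sinh^2(\tau/2).$$

The ratio in (iii) is thus nonincreasing, and it tends to $4c$ as $\tau\to\infty$. ∎

## 3. PREVIOUS ALGORITHMS

Let $\Gamma(x)=J_1(x+b-Ax)$. The basic IST algorithm iterates $\Gamma$, while 2IST is

$$x_{t+1}=(1-\alpha)x_{t-1}+(\alpha-\beta)x_t+\beta\,\Gamma(x_t).\tag{6}$$

For symmetric $A$ with spectrum in $[\xi,1]$, the choice made in [6] is

$$\alpha=1+\hat\rho^2,\qquad\beta=\frac{2\alpha}{1+\xi},\qquad\hat\rho=\frac{1-\sqrt\xi}{1+\sqrt\xi}.\tag{7}$$

Convergence is proved there only for $\alpha\le1$. Some restriction is necessary. If $m=1$ and $A=\xi$, then $x-\Gamma(x)$ can be any function with slopes in $[\xi,1]$, and (6) is the heavy-ball method. With the parameters (7), that method can have periodic orbits [14]. Substituting $\Gamma$ into a linear solver therefore does not preserve its convergence.

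The following guarantees are known when $\|A\|\le1$.

- For symmetric $A$, Prox-ITEM [20] has convergence factor $1-\sqrt\xi$. If $\xi=0$, a residual of order $N^{-2}$ is attainable [13].
- For $A+A^T\succeq2\xi I$, operator extrapolation [12] has factor $(1+\xi)^{-1/2}\approx1-\xi/2$. If $\xi=0$, anchored methods give a residual of order $N^{-1}$ [7].

These methods also apply to nonlinear operators in place of $A$. They exploit neither linearity nor the shape of $W(A)$.

## 4. FABER IST

### 4.1. The Algorithm and Its Convergence

Let $\Omega$ be admissible with $\xi>0$. Given $x_0$, set $u_0=0$. For $t\ge0$, *Faber IST* computes

$$u_{t+1}=\frac1{c\,a_{t+1}}\Big[a_t(b-Ax_t)+\sum_{j=0}^tc_ja_{t-j}\big(x_{t-j}+j(x_{t-j}-u_{t-j})\big)\Big],\tag{8}$$

$$x_{t+1}=J_{\gamma_{t+1}}(u_{t+1}).\tag{9}$$

Each iteration uses one call and one denoising step. The scalars depend only on $\Omega$. For $\Phi=0$, this is the linear Faber iteration. The insertion rule is that *an estimate which is $j$ steps old receives its own denoising correction $j$ more times*.

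**Theorem 1** *Let $\Omega$ be admissible with $\xi>0$, and let $W(A)\subset\Omega$. For every maximal monotone $M$, every $x_0$, and every $N\ge1$,*

$$\|x_N-\hat x\|\le\frac{2}{F_N(0)}\,\|x_0-\hat x\|\le\frac{2\rho^N}{1-\rho^{N+1}}\,\|x_0-\hat x\|.$$

The proof rests on the following inequality.

**Lemma 2** *Let $\Omega$ be admissible. Given $p_t,q_t\in\mathbb R^m$ for $0\le t<N$, define*

$$h_{t+1}=\frac1c\Big[\sum_{j=0}^tc_j(p_{t-j}-jq_{t-j})-Ap_t\Big].\tag{10}$$

*Suppose that $q_0=-p_0$, and that $p_t+q_t=h_t$ and $\langle p_t,q_t\rangle\ge0$ for $1\le t<N$. If $W_S(A)\subset\Omega$ for a subspace $S$ containing $p_0,\dots,p_{N-1}$ and $h_N$, then*

$$\|h_N\|\le2\|p_0\|.$$

*Proof.* Let $\Pi$ be the orthogonal projector onto $S$. Replacing $q_t$ by $\Pi q_t$ and $A$ by $\Pi A|_S$ preserves the hypotheses and leaves $h_N$ unchanged. We may thus assume that $W(A)\subset\Omega$.

Extend the sequences by $p_N=q_N=h_N/2$, and recursively by $q_t=0$ and $p_t=h_t$ for $t>N$. Put $p(w)=\sum_tp_tw^{-t}$ and $q(w)=\sum_tq_tw^{-t}$. The relations $p_0+q_0=0$ and $p_t+q_t=h_t$ say, coefficient by coefficient, that

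$$(\psi(w)I-A)\,p(w)=-w\psi'(w)\,q(w)\tag{11}$$

as formal series.

The series $q$ is a finite sum, and $\psi(w)I-A$ is invertible for $|w|>1$. Hence $-w\psi'(\psi I-A)^{-1}q$ is analytic on $|w|>1$, including infinity. Its expansion is the unique formal solution $p$ of (11). So $p$ converges there and (11) holds pointwise.

Where $p(w)\ne0$, let $z=p(w)^*Ap(w)/\|p(w)\|^2\in\Omega$. By (11) and Lemma 1(i),

$$\operatorname{Re}\,p(w)^*q(w)=-\|p(w)\|^2\operatorname{Re}\frac{\psi(w)-z}{w\psi'(w)}\le0.$$

Averaging over the circle $|w|=\kappa>1$ gives $\sum_{t=0}^N\kappa^{-2t}\langle p_t,q_t\rangle\le0$. Letting $\kappa\downarrow1$,

$$-\|p_0\|^2+\sum_{t=1}^{N-1}\langle p_t,q_t\rangle+\tfrac14\|h_N\|^2\le0.$$

The middle sum is nonnegative, which proves the lemma. ∎

*Proof of Theorem 1.* For $t\ge1$, let $s_t=(u_t-x_t)/\gamma_t$. Then $(x_t,s_t)$ is a pair and $a_t(u_t-x_t)=d_ts_t$. Equation (8) becomes

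$$c(a_{t+1}x_{t+1}+d_{t+1}s_{t+1})=a_t(b-Ax_t)+\sum_{j=0}^{t-1}c_j(a_{t-j}x_{t-j}-jd_{t-j}s_{t-j})+(t+1)c_tx_0.$$

By (5), the same equation holds when every $x_i$ is replaced by $\hat x$ and every $s_i$ by $\hat s=b-A\hat x$. Subtract the two equations, and set

$$p_t=a_t(x_t-\hat x)\ \ (t\ge0),\qquad q_0=-p_0,\qquad q_t=d_t(s_t-\hat s)\ \ (t\ge1).$$

The result is $p_{t+1}+q_{t+1}=h_{t+1}$, with $h_{t+1}$ given by (10). For $t\ge1$, (2) and Lemma 1(ii) give $\langle p_t,q_t\rangle\ge0$. By Lemma 2,

$$\|p_N\|\le\|p_N+q_N\|\le2\|p_0\|.$$

This is the first inequality. The second follows from Lemma 1(ii). ∎

### 4.2. Unknown Numerical Range

A parameter-free method needs a guarantee whose hypothesis can be checked from computed vectors. We obtain one by using the strengths $\gamma_t$ in reverse order, in the spirit of the time-reversal duality of [22].

Fix $N$, an admissible $\Omega$ with $\xi>0$, and a pair $(x_0,s_0)$ with residual $r_0$. Put $h_0=-r_0/a_N$. For $t=0,\dots,N-1$, the *reversed algorithm* computes

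$$u=x_t+\gamma_{N-t}s_t+d_{N-t}h_t,\qquad x_{t+1}=J_{\gamma_{N-t}}(u),\qquad s_{t+1}=\frac{u-x_{t+1}}{\gamma_{N-t}}.$$

It then obtains $h_{t+1}$ from (10), using

$$p_t=\frac{x_{t+1}-x_t}{d_{N-t}},\qquad q_0=-p_0,\qquad q_t=\frac{s_{t+1}-s_t}{a_{N-t}}\ \ (t\ge1).$$

**Lemma 3** *For any $A$, the final residual is $r_N=-h_N$. Let $S=\operatorname{span}\{p_0,\dots,p_{N-1},r_N\}$. If $W_S(A)\subset\Omega$, then $\|r_N\|\le2\|r_0\|/a_N$.*

*Proof.* By construction and (2), $p_t+q_t=h_t$ and $\langle p_t,q_t\rangle\ge0$ for $1\le t<N$. At $t=0$,

$$p_0+(s_1-s_0)/a_N=-r_0/a_N,$$

and the two terms on the left have nonnegative inner product. Hence $\|p_0\|\le\|r_0\|/a_N$. The same equation gives $a_Nq_0=r_0+s_1-s_0$. Summing the increments of the residual,

$$r_N=\sum_{t=0}^{N-1}(d_{N-t}Ap_t+a_{N-t}q_t).$$

Extend the sequences as in Lemma 2, without projecting. The formal identity (11) needs no assumption on $A$. Dividing it by $\psi$ gives $p+d\,Ap+a\,q=0$, whose coefficient of $w^{-N}$ reads $h_N+r_N=0$. Lemma 2 now gives the bound. ∎

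The *adaptive algorithm* learns the numerical range as it runs, as hybrid linear solvers do with the spectrum [19]. It starts from any pair, with residual $r_0\ne0$, and from $W_1=\{\langle r_0,Ar_0\rangle/\|r_0\|^2\}$. It stops if a residual vanishes. Round $j=1,2,\dots$ has three steps.

1. Let $\delta_j=(j+1)^{-1/3}\min_{z\in W_j}\operatorname{Re}z$, and let $\Omega_j$ be the closed $\delta_j$-neighborhood of $W_j$.
2. Run the reversed algorithm from the current pair, with $N=j$ and the set $\Omega_j$. Keep the new pair if its residual has smaller norm.
3. Put $W_{j+1}=\operatorname{conv}(W_j\cup W_S(A))$, with $S$ as in Lemma 3.

The products $Ap_t$ are computed in step 2, so step 3 needs only $Ar_N$. Once $b$ is known, round $j$ costs $j+1$ calls and $j$ denoising steps.

**Theorem 2** *Let $\Omega$ be admissible with $\xi>0$, and let $\rho<\rho'<1$. There is a constant $C$, depending only on $\Omega$ and $\rho'$, with the following property. In every dimension, for every $A$ with $W(A)\subset\Omega$ and every maximal monotone $M$, the pair held by the adaptive algorithm after $n$ calls satisfies*

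$$\xi\|x-\hat x\|\le\|r\|\le C(\rho')^n\|r_0\|.$$

*Proof.* Let $L=\max_{z\in\Omega}|z|$. Since $W_j\subset\Omega$,

$$\xi(j+1)^{-1/3}\le\delta_j\le L(j+1)^{-1/3}.$$

Each $\Omega_j$ is admissible and lies in the open right half-plane. Call round $j$ *bad* if $W_{j+1}\not\subset\Omega_j$.

The support functions $H_j(\varphi)=\max_{z\in W_j}\operatorname{Re}(e^{-i\varphi}z)$ are $L$-Lipschitz, bounded by $L$ in modulus, and nondecreasing in $j$. In a bad round, $H_{j+1}-H_j$ exceeds $\delta_j$ somewhere. Its integral over a period is then at least $\delta_j^2/(2L)$. These integrals sum to at most $4\pi L$. So at most $8\pi(L/\xi)^2(k+1)^{2/3}$ of the first $k$ rounds are bad, and their total length is $O(k^{5/3})$.

Fix $\rho''\in(\rho,\rho')$ and let $\tilde\psi(w)=\psi(w\rho''/\rho)$. The image of $\{|w|>1\}$ under $\tilde\psi$ is at positive distance from $\Omega$. It therefore misses $\Omega_j$ for all $j\ge j_0(\Omega,\rho'')$. Let $\psi_j$ be the conformal map of $\Omega_j$. The Schwarz lemma, applied to $\psi_j^{-1}\circ\tilde\psi$ at $1/\rho''$, shows that the convergence factor of $\Omega_j$ is at most $\rho''$.

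By Lemmas 1(ii) and 3, a round $j\ge j_0$ that is not bad multiplies $\|r\|$ by at most $2(\rho'')^j/(1-\rho'')$. No round increases $\|r\|$. After $k$ rounds,

$$\log(\|r\|/\|r_0\|)\le\tfrac12k^2\log\rho''+O(k^{5/3}),$$

with constants depending only on $\Omega$ and $\rho''$. Throughout round $k+1$, the number of calls made is $k^2/2+O(k)$. Since $\rho''<\rho'$, the claim follows. ∎

### 4.3. Ill-Posed Problems

When $\xi=0$, we apply Theorem 1 to a sequence of shifted problems. This use of recursive regularization follows Allen-Zhu [1]. Lemma 1(iii) makes its constants independent of $\Omega$.

**Theorem 3** *Let $\Omega$ be admissible with $\xi=0$, and let $n\ge1$ be an integer. There is an algorithm, depending only on $\Omega$ and $n$, that uses at most $15n$ calls and $15n$ denoising steps and has the following property. If $W(A)\subset\Omega$, $M$ is maximal monotone, and a solution $\hat x$ exists, it returns a pair with*

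$$\|r\|\le5\,\sigma(1/n)\,\|x_0-\hat x\|.$$

*Proof.* Let $R=\|x_0-\hat x\|$. Lemma 2 with $N=1$ gives $\|c_0I-A\|\le2c$. Applied to the zero matrix, it gives $|c_0|\le2c$. Hence $\|A\|\le L:=4c$.

*The algorithm.* Let $k$ be the least integer with $2^k\ge4n$, so that $k\le n+1$. Put $\sigma_0=0$. For $1\le i\le k$, put $\sigma_i=4^{i-1}\sigma(1/n)$ and define $\tau_i$ by $\sigma(\tau_i)=\sigma_i$. Starting from $v_0=x_0$ and $T_0(x)=Ax-b+M(x)$, let

$$T_i(x)=T_{i-1}(x)+(\sigma_i-\sigma_{i-1})(x-v_{i-1}).$$

The linear part of $T_i$ has numerical range in $\Omega+\sigma_i$, whose convergence factor is $e^{-\tau_i}$. Obtain $v_i$ by applying $\lceil3/\tau_i\rceil$ iterations of Faber IST to $0\in T_i(x)$, starting from $v_{i-1}$. Finally, return

$$x=J_{1/L}(u),\qquad s=L(u-x),\qquad\text{where }u=v_k+(b-Av_k)/L.$$

*Cost.* By Lemma 1(iii),

$$e^{\tau_i}-1\ge2\sinh(\tau_i/2)\ge2^i\sinh(1/(2n))\ge2^{i-1}/n.$$

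Since $\log(1+\eta)\ge\eta/(1+\eta)$, we get $1/\tau_i\le1+2^{1-i}n$. The total number of iterations is at most $4k+6n+1\le15n$.

*Accuracy.* Let $\hat v_0=\hat x$, and let $\hat v_i$ be the zero of $T_i$ for $i\ge1$. Monotonicity of $T_{i-1}$ gives

$$\langle v_{i-1}-\hat v_i,\ \hat v_i-\hat v_{i-1}\rangle\ge0.$$

Both vectors in this product therefore have norm at most $\|v_{i-1}-\hat v_{i-1}\|$. As $2/(e^3-1)<1/8$, Theorem 1 and induction give

$$\|v_i-\hat v_i\|\le8^{-i}R,\qquad\|v_{i-1}-\hat v_k\|\le\sum_{l\ge i}8^{1-l}R=\tfrac87\,8^{1-i}R.$$

The vector $\hat r=\sum_{i=1}^k(\sigma_i-\sigma_{i-1})(v_{i-1}-\hat v_k)$ belongs to $T_0(\hat v_k)$, and these bounds give $\|\hat r\|\le\frac{16}7\sigma_1R$.

Now $\hat v_k=J_{1/L}\big(\hat v_k+(b-A\hat v_k+\hat r)/L\big)$. By nonexpansiveness, $\|x-\hat v_k\|\le2\cdot8^{-k}R+\|\hat r\|/L$. The returned residual equals $(LI-A)(v_k-x)$, so

$$\|r\|\le6L\,8^{-k}R+2\|\hat r\|.$$

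Lemma 1(iii) gives $L\le4n^2\sigma_1$, while $8^k\ge64n^3$. Hence $\|r\|\le(\frac38+\frac{32}7)\sigma_1R\le5\sigma_1R$. ∎

## 5. LOWER BOUNDS

We consider deterministic methods that know $\Omega$ and the regularizer, may compute without restriction, and learn about $A$ and $b$ only through calls. The proof below combines classical polynomial inequalities with Nemirovsky's rotation argument [17].

**Theorem 4** *Let $\Omega$ be admissible, let $N\ge1$, and let $m$ be sufficiently large in terms of $N$. For every such method making $N$ calls, with $x_0=0$, there is a problem with $\Phi=0$, $A$ normal, $W(A)\subset\Omega$, and a solution of norm $\|\hat x\|=1$, on which the output $x$ satisfies*

*(i) $\|x-\hat x\|\ge\rho^N$, if $\xi>0$;*

*(ii) $\|Ax-b\|\ge e^{-1}\sigma(1/(N+1))$, if $\xi=0$.*

*Proof.* Let $\varepsilon$ be the claimed bound. Put $\ell=0$ in case (i) and $\ell=1$ in case (ii). Let $\mathcal P$ be the set of real polynomials of degree at most $N$ with $P(0)=1$.

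*Step 1: $\max_\Omega|z^\ell P|\ge\varepsilon$ for every $P\in\mathcal P$.* Let $G=\log|\psi^{-1}|$ outside $\Omega$ and $G=0$ on $\Omega$. The Bernstein–Walsh inequality states that $|Q(z)|\le e^{G(z)\deg Q}\max_\Omega|Q|$ for every nonzero polynomial $Q$. Taking $Q=P$ and $z=0$ settles case (i).

In case (ii), let $\omega$ be the equilibrium measure of $\Omega$, so that $G(z)=\int\log|z-\zeta|\,d\omega(\zeta)-\log c$. This measure is invariant under conjugation, and $\operatorname{Re}\zeta\ge0$ on $\Omega$. Therefore

$$G(z)=\tfrac12\int\log\big|z^2-2z\operatorname{Re}\zeta+|\zeta|^2\big|\,d\omega(\zeta)-\log c\le G(-|z|).$$

Thus $G\le\tau$ on the circle $|z|=\sigma(\tau)$. Take $Q=zP$ and $\tau=1/(N+1)$. Cauchy's estimate gives $1=|Q'(0)|\le e\max_\Omega|Q|/\sigma(\tau)$, as required.

*Step 2: a hard matrix.* For a probability measure $\nu$ on $\Omega$, the integral $\int|z^\ell P|^2d\nu$ is convex in $P$. It is linear in finitely many moments of $\nu$, which range over a compact convex set. By Step 1 and the minimax theorem, a single $\nu$ makes the integral at least $\varepsilon^2$ for all $P\in\mathcal P$. By Carathéodory's theorem, we may take $\nu$ to have masses $\nu_i$ at points $z_i$, whose number is bounded in terms of $N$.

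Let $A_0$ be the direct sum of the real $2\times2$ matrices representing multiplication by the $z_i$. Let $\hat x_0$ have blocks $(\sqrt{\nu_i},0)$, and let $b_0=A_0\hat x_0$. Then $A_0$ is normal, $W(A_0)\subset\Omega$, $\|\hat x_0\|=1$, and

$$\|A_0^\ell P(A_0)\hat x_0\|\ge\varepsilon\qquad(P\in\mathcal P).\tag{12}$$

*Step 3: rotation.* Append at least $N+1$ coordinates, and put $A_1=A_0\oplus\xi I$ and $b_1=(b_0,0)$. Note that $\xi\in\Omega$. Consider the problems $A=VA_1V^T$, $b=Vb_1$, with $V$ orthogonal and solution $\hat x=V(\hat x_0,0)$. Define

$$U_t=\operatorname{span}\{b_0,A_0b_0,\dots,A_0^{t-1}b_0\}\oplus\mathbb R^t,$$

where $\mathbb R^t$ denotes the first $t$ appended coordinates.

Suppose that the first $t$ queries and answers lie in $VU_t$. Given the next query $v$, modify $V$ on $U_t^\perp$ so that $V^Tv$ lies in the sum of $U_t$ and the next appended coordinate axis. Earlier answers do not change. The new query and its answer lie in $VU_{t+1}$.

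After $N$ calls, make the same modification for the output $x$. The first block of $V^Tx$ is then $\hat x_0-P(A_0)\hat x_0$ for some $P\in\mathcal P$. Inequality (12) completes the proof. ∎

**Corollary 1** *Let $\Omega$ be admissible. Consider the best guarantee achievable by deterministic methods with $N$ calls, over all dimensions and all problems (1) with $W(A)\subset\Omega$ that have a solution within distance $1$ of $x_0$.*

*(i) If $\xi>0$, the optimal error $\|x-\hat x\|$ lies between $\rho^N$ and $3\rho^N$.*

*(ii) If $\xi=0$ and $N\ge15$, the optimal residual is within absolute constant factors of $\sigma(1/N)$.*

*The same bounds hold if only $\Phi=0$ is allowed.*

*Proof.* The lower bounds come from Theorem 4. For (i), use Theorem 1 if $\rho^N\le1/3$, and return $x_0$ otherwise. For (ii), use Theorem 3 with $n=\lfloor N/15\rfloor$. By Lemma 1(iii), the ratio $\sigma(1/n)/\sigma(1/(N+1))$ is bounded by an absolute constant. ∎

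## 6. EXAMPLES

**Disks:** If $\psi(w)=-cw+c_0$ with $c<c_0$, then Faber IST is IST with step $1/c_0$. Theorem 1 bounds its relative error by $2(c/c_0)^N$. This holds even when $\|I-A/c_0\|>1$, in which case a single iteration may increase the error.

**Ellipses:** If $\psi(w)=-cw+c_0+c_1/w$ and $\xi>0$, only two past estimates are needed. For $t\ge2$, (8) reads

$$u_{t+1}=(1-\alpha_t)(2x_{t-1}-u_{t-1})+\alpha_tx_t+\beta_t(b-Ax_t),$$

with $\beta_t=a_t/(ca_{t+1})$ and $\alpha_t=c_0\beta_t$. The older estimate enters through the reflection $2J_\gamma-I$, familiar from Peaceman–Rachford splitting [15].

For the degenerate ellipse $[\xi,1]$, we have $\rho=\hat\rho$, and $\alpha_t,\beta_t$ tend to the 2IST parameters (7). Theorem 2 then gives every rate above $\hat\rho$ without knowledge of either end of the spectrum.

**Bounded Coercive Operators:** Suppose only that $\|A\|\le1$ and $A+A^T\succeq2\xi I$, with $\xi=\cos\vartheta$ and $0<\vartheta<\pi/2$. Take $\Omega=\{|z|\le1,\ \operatorname{Re}z\ge\xi\}$, whose convergence factor is [5]

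$$\rho=2\sin\frac{\pi\vartheta}{4\pi-2\vartheta}=1-\frac4{3\sqrt3}\,\xi+O(\xi^2).$$

Theorem 1 thus gives a factor of about $1-0.77\,\xi$ for every convex regularizer, compared with about $1-0.5\,\xi$ in [12]. The normal matrices of Theorem 4 belong to this class, so the factor is optimal. For the unregularized problem, see also [18].

**Sectors:** Let $\Omega=\{re^{i\varphi}:0\le r\le1,\ |\varphi|\le\theta\}$, with $0\le\theta\le\pi/2$. Its exterior angle at the origin is $2\pi-2\theta$. By the reflection principle, $(-\psi)^{\pi/(2\pi-2\theta)}$ extends conformally across $w=1$. Hence $\sigma(\tau)\sim C_\theta\tau^{2-2\theta/\pi}$ as $\tau\downarrow0$, with $C_\theta>0$. By Corollary 1, the optimal residual is

$$\Theta\big(N^{-2+2\theta/\pi}\big)\,\|x_0-\hat x\|.$$

The endpoints are the known orders $N^{-2}$ and $N^{-1}$. For every $0<\theta<\pi/2$, this improves on the order $N^{-1}$ given by general monotone methods.

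If $K$ and $B$ are periodic convolutions, $W(A)$ is the convex hull of the frequency response of $BK$. The upper bound therefore applies whenever $\|BK\|\le1$ and the phase of $B$ differs from that of $K^T$ by at most $\theta$.

## 7. CONCLUDING REMARKS

For operators described by a numerical range in the right half-plane, convex regularization does not slow the optimal worst-case convergence, provided that the denoiser is inserted as in (8). IST is the member of this family that belongs to disks, and a reflected two-step method belongs to ellipses.

Our bounds count calls and exact denoising steps. They do not count the computation of planar conformal maps, and no numerical experiments are reported. For general $\Omega$, (8) stores all past estimates. Restarting every $k$ iterations bounds the memory and gives the factor $(2/a_k)^{1/k}$, which tends to $\rho$. We have not determined whether the regularized and unregularized minimax errors are exactly equal for every $\Omega$ and $N$.

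## 8. REFERENCES

[1] Z. Allen-Zhu, "How to make the gradients small stochastically: even faster convex and nonconvex SGD," *NeurIPS*, 2018.

[2] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, and G. Gidel, "Accelerating smooth games by manipulating spectral shapes," *AISTATS*, 2020.

[3] H. Bauschke and P. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[4] B. Beckermann, "Image numérique, GMRES et polynômes de Faber," *C. R. Math. Acad. Sci. Paris*, vol. 340, pp. 855–860, 2005.

[5] B. Beckermann, S. Goreinov, and E. Tyrtyshnikov, "Some remarks on the Elman estimate for GMRES," *SIAM J. Matrix Anal. Appl.*, vol. 27, pp. 772–778, 2005.

[6] J. Bioucas-Dias and M. Figueiredo, "Two-step algorithms for linear inverse problems with non-quadratic regularization," *IEEE ICIP*, 2007.

[7] Y. Cai, A. Oikonomou, and W. Zheng, "Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion," *ICML*, 2024.

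[8] E. Chouzenoux, J.-C. Pesquet, C. Riddell, M. Savanier, and Y. Trousset, "Convergence of proximal gradient algorithm in the presence of adjoint mismatch," *Inverse Problems*, vol. 37, 065009, 2021.

[9] B. Delyon and F. Delyon, "Generalization of von Neumann's spectral sets and integral representation of operators," *Bull. Soc. Math. France*, vol. 127, pp. 25–41, 1999.

[10] M. Eiermann, "On semiiterative methods generated by Faber polynomials," *Numer. Math.*, vol. 56, pp. 139–156, 1989.

[11] T. Kövari and Ch. Pommerenke, "On Faber polynomials and Faber expansions," *Math. Z.*, vol. 99, pp. 193–206, 1967.

[12] G. Kotsalis, G. Lan, and T. Li, "Simple and optimal methods for stochastic variational inequalities, I: operator extrapolation," *SIAM J. Optim.*, vol. 32, 2022.

[13] J. Lee, C. Park, and E. Ryu, "A geometric structure of acceleration and its role in making gradients small fast," *NeurIPS*, 2021.

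[14] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, vol. 26, pp. 57–95, 2016.

[15] P.-L. Lions and B. Mercier, "Splitting algorithms for the sum of two nonlinear operators," *SIAM J. Numer. Anal.*, vol. 16, pp. 964–979, 1979.

[16] T. Manteuffel, "The Tchebychev iteration for nonsymmetric linear systems," *Numer. Math.*, vol. 28, pp. 307–327, 1977.

[17] A. Nemirovsky, "Information-based complexity of linear operator equations," *J. Complexity*, vol. 8, pp. 153–175, 1992.

[18] H. Shugart and J. Altschuler, "Min-max optimization is strictly easier than variational inequalities," arXiv preprint, 2025.

[19] G. Starke and R. Varga, "A hybrid Arnoldi–Faber iterative method for nonsymmetric systems of linear equations," *Numer. Math.*, vol. 64, pp. 213–240, 1993.

[20] M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut, and A. Taylor, "An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit," arXiv:2605.22929, 2026.

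[21] G. Zeng and G. Gullberg, "Unmatched projector/backprojector pairs in an iterative reconstruction algorithm," *IEEE Trans. Medical Imaging*, vol. 19, pp. 548–555, 2000.

[22] J. Kim, A. Ozdaglar, C. Park, and E. Ryu, "Time-reversed dissipation induces duality between minimizing gradient norm and function value," *NeurIPS*, 2023.
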